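\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\DD}{\mathbb{D}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}

\title{GMRES Iteration Counts for Nearly Symmetric and Saddle-Point Systems When Only the Eigenvalues Are Kept Away from the Origin}
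\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Chen and Greif [arXiv:2505.07156] showed that GMRES converges independently of the dimension $n$ if $\|A\|\le a$, $\|A^{-1}\|\le b$, and the skew-symmetric part of $A$ has norm at most $c<1/b$. We determine what is lost when the bound on the inverse is replaced by the eigenvalue bound $|\Re\lambda|\ge1/b$. For $ab\ge4$, $bc\le1/4$ and large $n$, the worst-case number of steps is $n\min\{1,(a/c)e^{-\pi/(2bc)}\}$ up to absolute constants. The examples stagnate completely, and $c\|A^{-1}\|$ need exceed $1$ only by an arbitrarily small amount. If the singular values of the skew-symmetric part are bounded by a nonincreasing sequence $s_j$ and $ab\ge3$, the worst-case count is bounded in $n$ exactly when $\sum s_j/j<\infty$. For $s_j=c/\log(j+1)$ it is $n^{\exp(-\pi/(2bc))+o(1)}$. For saddle-point systems with $m$ constraints and block preconditioners that invert the leading block exactly, replacing the inf-sup condition by an eigenvalue bound gives a worst-case count of exact order $m^{\theta/(\pi-\theta)}$ at any small fixed tolerance. Here $\tan\theta$ bounds the relative size of the skew-symmetric part of the leading block.
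\end{abstract}

{\bf Keywords.} GMRES convergence; lower bounds; nearly symmetric matrices; nonsymmetric saddle-point systems; Macaev condition

\section{Introduction}

A preconditioner is scalable if the number of iterations stays bounded as the problem grows. For GMRES \cite{SS}, we measure that number as follows.

\begin{definition}
Let $\PP_k$ be the set of polynomials $p$ of degree at most $k$ with $p(0)=1$. For $A\in\mathbb R^{n\times n}$, the worst-case and ideal GMRES values are
\[
\Psi_k(A)=\max_{\rr\in\mathbb R^n,\ \|\rr\|=1}\ \min_{p\in\PP_k}\|p(A)\rr\|,
\qquad E_k(A)=\min_{p\in\PP_k}\|p(A)\|.
\]
For nonsingular $A$ and $0<\varepsilon<1$, the iteration count $k(A,\varepsilon)$ is the least $k$ with $\Psi_k(A)\le\varepsilon$.
\end{definition}

Real polynomials suffice in both minima, and $\Psi_k\le E_k$. If $\Psi_k(A)=1$, then for some initial residual GMRES makes no progress at all in $k$ steps. Norms are Euclidean. This is no restriction, since GMRES for $A$ in the norm of a symmetric positive definite matrix $H$ is Euclidean GMRES for $H^{1/2}AH^{-1/2}$. We write $W(A)$ for the field of values, $\sigma_j(A)$ for the $j$th largest singular value, and $\Im A=(A-A^*)/(2i)$. For real $A$, the singular values of $\Im A$ are those of the skew-symmetric part.

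Our starting point is a result of Chen and Greif, obtained from the spectral sets of Crouzeix and Greenbaum \cite{CG19} (see \cite{CG26} for improved constants).

\begin{theorem}[{\cite[Lemma 2.4]{ChG}}]\label{thm:ChG}
Let $a,b,c>0$ and $bc<1$. If
\[
\|A\|\le a,\qquad\|A^{-1}\|\le b,\qquad\|\Im A\|\le c,
\]
then $k(A,\varepsilon)$ is bounded in terms of $a,b,c,\varepsilon$ alone.
\end{theorem}

They apply it to block preconditioners for the saddle-point matrix
\begin{equation}\label{eq:K}
K=\begin{bmatrix}F&B^T\\B&0\end{bmatrix},\qquad F\in\mathbb R^{n\times n},\quad B\in\mathbb R^{m\times n},
\end{equation}
where the bound on the inverse comes from an inf-sup condition. For many preconditioners, however, only eigenvalue bounds are available. The possibility of a spectral analysis when the skew-symmetric part is small is raised in \cite[Remark 4.1]{ChG}. We ask how much of Theorem~\ref{thm:ChG} survives on the following class.

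\begin{definition}\label{def:class}
Let $a,b>0$ and $s_1\ge s_2\ge\dots>0$. The set $\mathcal A_n(a,b,s)$ consists of all $A\in\mathbb R^{n\times n}$ with
\[
\|A\|\le a,\qquad|\Re\lambda|\ge1/b\ \text{ for every eigenvalue }\lambda,\qquad\sigma_j(\Im A)\le s_j\ \text{ for all }j.
\]
We denote by $k_n(\varepsilon)$ the largest value of $k(A,\varepsilon)$ on this set.
\end{definition}

For general matrices, eigenvalues do not constrain GMRES \cite{GPS}. For matrices sufficiently close to Hermitian, Greenbaum and Strako\v s \cite{GS} relate GMRES to a nearby Hermitian problem. The closeness needed for the eigenvalues to be reliable depends on $n$. Kahan \cite{Kahan} showed that a non-Hermitian perturbation of norm $c$ can displace the ordered eigenvalues of a Hermitian matrix by a multiple of $c\log n$, and the sharp factor is asymptotic to $\frac2\pi\log n$ \cite{Pok,Sch}. The counterpart for compact operators is Macaev's condition $\sum s_j/j<\infty$ \cite{Mac}, \cite[Chapter III]{GK}. These results indicate when a matrix in $\mathcal A_n(a,b,s)$ can be nearly singular, but they do not give iteration counts. The GMRES bounds for compact perturbations in \cite{Ble,NCL} involve $\|A^{-1}\|$, which is the quantity we give up. To our knowledge, the growth of $k_n(\varepsilon)$ has not been determined before.

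We prove three results.
\begin{enumerate}
\item Let $s_j\equiv c$, $ab\ge4$ and $bc\le1/4$. For large $n$, $k_n(\varepsilon)$ lies between two absolute multiples of
\[
n\,\min\Big\{1,\ \frac ac\,e^{-\pi/(2bc)}\Big\}
\]
(Theorem~\ref{thm:norm}). For any $\omega<1$, the lower bound holds, with a constant depending on $\omega$, for matrices with real eigenvalues and $c\|A^{-1}\|\le1/\omega$. So the threshold $1$ in Theorem~\ref{thm:ChG} cannot be raised, however large the ratio of the eigenvalue gap to $c$.

\item Let $s_j\to0$ and $ab\ge3$. Up to constant factors and an arbitrarily small relative change in $b$, $k_n(\varepsilon)$ is the least $r\ge1$ for which
\[
\frac2\pi\sum_{j=r}^n\frac{s_j}j\le\frac1b
\]
(Theorem~\ref{thm:decay}). In particular, the count is bounded in $n$ if and only if $\sum s_j/j<\infty$. The size of $s_1$ plays no role in this criterion.

\item For the preconditioners of \cite{ChG} with exact solves with $F$, replace the inf-sup condition by an eigenvalue bound on the preconditioned Schur complement. For small $\varepsilon$ and $m\ge\log(1/\varepsilon)$, the worst-case count then has exact order
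\[
m^\beta\big(\log(1/\varepsilon)\big)^{1-\beta},\qquad\beta=\frac{\arctan\eta}{\pi-\arctan\eta},
\]
where $\eta$ bounds the skew-symmetric part of $F$ relative to its symmetric part (Theorem~\ref{thm:saddle}).
\end{enumerate}

Section~\ref{sec:main} treats general matrices and Section~\ref{sec:sp} treats saddle-point systems. Section~\ref{sec:ns} shows that the linearized Navier--Stokes equations satisfy the summability criterion at every viscosity. Section~\ref{sec:conc} contains closing comments.

\section{Analysis Without a Bound on the Inverse}\label{sec:main}

Replacing $A$ by $bA$, we take $b=1$ in all proofs. We write $z=x+iy$ and
\[
u(z)=\log\|(A-zI)^{-1}\|.
\]
This function is continuous and subharmonic off the spectrum. The letter $C$ denotes a positive constant whose value may change.

\subsection{Preliminaries}

We begin with two resolvent estimates of Carleman type; see \cite{Gil} for related bounds. Put
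\[
\hat s_r=\Big(\frac1r\sum_{j\le r}s_j^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:res}
Let $A\in\mathbb C^{n\times n}$ satisfy $\sigma_j(\Im A)\le s_j$, and let $z$ be at distance at least $d>0$ from its spectrum.
\begin{itemize}
\item[(i)] We have $u(z)\le\log(1/d)+\frac12+ns_1^2/d^2$.
\item[(ii)] If $|\Im z|\ge s_r+t$ with $t>0$, and $\Theta=1+s_1/d$, then
\[
u(z)\le\log(\Theta/t)+\tfrac12+\Theta^2r\hat s_r^2/t^2.
\]
\end{itemize}
\end{lemma}

\begin{proof}
If $Y$ is strictly upper triangular, then $\det(I+Y)=1$ and $\|I+Y\|_F^2=n+\|Y\|_F^2$. Since $\sigma^2\le e^{\sigma^2-1}$, we obtain Carleman's inequality
\begin{equation}\label{eq:carl}
\|(I+Y)^{-1}\|^2=\prod_{j<n}\sigma_j(I+Y)^2\le\exp\big(1+\|Y\|_F^2\big).
\end{equation}
Assume that $A=D+V$ is in Schur form, with $D=\diag(\lambda_j)$. Then $\|V\|_F^2\le2\|\Im A\|_F^2\le2ns_1^2$, and \eqref{eq:carl} with $Y=(D-zI)^{-1}V$ gives (i).

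For (ii) we may assume $\Im z>0$, since otherwise we can use $A^*$. Let $P$ be the positive part of the Hermitian matrix $\Im A-s_rI$. Then $\|P\|\le s_1$ and $\|P\|_F^2\le r\hat s_r^2$. Let $T$ be upper triangular with $T_{jj}=iP_{jj}$ and $T_{jl}=2iP_{jl}$ for $j<l$. Then $\Im T=P$ and $\|T\|_F^2\le2\|P\|_F^2$.

The matrix $A_0=A-T$ satisfies $\Im A_0\preceq s_rI$, so $\|(A_0-zI)^{-1}\|\le1/t$. The matrix
\[
(A_0-zI)^{-1}(A-zI)=I+(A_0-zI)^{-1}T
\]
is upper triangular. Its diagonal part $\Delta$ has entries $(\lambda_j-z)/(\lambda_j-z-iP_{jj})$, so $\|\Delta^{-1}\|\le\Theta$. It therefore equals $\Delta(I+Y)$, with $Y$ strictly upper triangular and $\|Y\|_F\le\Theta\|T\|_F/t$. Now apply \eqref{eq:carl}.
\end{proof}

The next lemma is a standard harmonic measure estimate.

\begin{lemma}\label{lem:rect}
Let $v$ be continuous and subharmonic near the rectangle $|x|\le X$, $|y|\le h$. Suppose that $v\le M_0$ on the horizontal sides and $v\le M_0+M_1$ on the vertical sides, where $M_1\ge0$. Then, in the rectangle,
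\[
v(z)\le M_0+3M_1e^{-\pi(X-|x|)/(2h)}.
\]
\end{lemma}

\begin{proof}
The function $v_0(z)=\frac4\pi\Re\arctan e^{\pi(z-X)/(2h)}$ is bounded, harmonic and nonnegative in the rectangle. It equals $1$ on the open right side and is at most $\frac4\pi e^{\pi(x-X)/(2h)}$. By the maximum principle, $v(z)\le M_0+M_1(v_0(z)+v_0(-z))$.
\end{proof}

Two of our lower bounds use triangular Toeplitz matrices. Let $\DD$ be the open unit disk and $J_n$ the nilpotent upper triangular Jordan block of order $n$. For $f$ analytic in $\DD$, the first row of $f(J_n)$ holds the first $n$ Taylor coefficients of $f$. We call $f$ \emph{real} if its Taylor coefficients are real. The only eigenvalue of $f(J_n)$ is $f(0)$. As for any section of a Toeplitz operator,
\begin{equation}\label{eq:toep}
\|f(J_n)\|\le\|f\|_\infty,\qquad W(f(J_n))\subseteq\overline{\operatorname{conv}}\,f(\DD).
\end{equation}
For unbounded $f$, the inclusion follows by applying it to $f(\rho w)$ and letting $\rho\uparrow1$.

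For bounded $f$ and $w\in\DD$, the infinite Toeplitz matrix has the eigenvector $(w^j)_{j\ge0}$ with eigenvalue $f(w)$. Truncate it to $\vv=(1,w,\dots,w^{n-1})^T$, as in \cite{RT}. The discarded tail has norm $|w|^n(1-|w|^{2n})^{-1/2}\|\vv\|$, so
\begin{equation}\label{eq:pseudo}
\|f(J_n)\vv-f(w)\vv\|\le2|w|^n\|f\|_\infty\|\vv\|\qquad\text{if }|w|^n\le\tfrac12.
\end{equation}

The following lemma is a consequence of Sarason's factorization of linear functionals \cite{Sar}. Its stagnation case for one block goes back to \cite{FJKM}. We include a proof because we need real vectors.

\begin{lemma}\label{lem:sar}
If $A$ is a direct sum of real upper triangular Toeplitz matrices, then $\Psi_k(A)=E_k(A)$.
\end{lemma}

\begin{proof}
Consider the real space of all such direct sums with the same block sizes as $A$. By the Hahn--Banach theorem, it carries a functional $\Lambda$ of norm at most $1$ with $\Lambda(p(A))=E_k(A)$ for all real $p\in\PP_k$. It suffices to write $\Lambda(X)=\uu^TX\rr$ with real vectors of norm at most $1$.

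The norm of a direct sum is the largest norm of a block. Hence $\Lambda=\sum t_j\Lambda_j$ is a convex combination of functionals of norm at most $1$ on single blocks. Vectors for these, scaled by $\sqrt{t_j}$, can be stacked. So we may assume that there is one block, of order $n$.

By \eqref{eq:toep} and the Hahn--Banach theorem, $\Lambda(f(J_n))=\Re\int f\,d\mu$ for real polynomials $f$, where $\mu$ is a measure on the unit circle of total variation at most $1$. Averaging $\mu$ with its conjugate reflection replaces all its moments by their real parts. Then $\int w^jd\mu=0$ for $j\ge n$. By the F.~and M.~Riesz theorem, $d\mu=\bar w^{\,n-1}h(w)\,|dw|/(2\pi)$ with a real $h$ in the unit ball of the Hardy space $H^1$. Taking the square root of the outer factor gives $h=h_1h_2$, with real $h_1,h_2$ in the unit ball of $H^2$. Thus $\Lambda(f(J_n))$ is the coefficient of $w^{n-1}$ in $h_1fh_2$, that is,
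\[
\Lambda(f(J_n))=\ee_1^Th_1(J_n)\,f(J_n)\,h_2(J_n)\ee_n.
\]
The vectors $h_1(J_n)^T\ee_1$ and $h_2(J_n)\ee_n$ list Taylor coefficients of $h_1$ and $h_2$, so their norms are at most $1$.
\end{proof}

Finally, recall the Bernstein--Walsh inequality. If $g$ is the Green's function of a compact set $\Omega$ with pole at infinity and $\deg p\le k$, then $|p(z)|\le e^{kg(z)}\max_\Omega|p|$ for all $z$.

\subsection{A Skew-Symmetric Part of Small Norm}

We first give a criterion for complete stagnation.

\begin{lemma}\label{lem:stag}
Let $\Omega\subset\mathbb C$ be a compact connected set containing an interval $[-a',a']$, $a'>0$, and let $g$ be the Green's function of this interval. Let $\phi_1,\dots,\phi_l$ be real, bounded, nonconstant analytic functions in $\DD$. Suppose that the sets $\phi_j(\rho_j\DD)$, with $0<\rho_j<1$, cover $\partial\Omega$. Then there is a constant $C_0$, independent of $k$, such that $A=\bigoplus_j\phi_j(J_{n_j})$ satisfies $\Psi_k(A)=1$ whenever
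\[
n_j\log(1/\rho_j)\ge k\sup_{\DD}(g\circ\phi_j)+C_0\qquad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Let $C_0\ge1$ and suppose that $\Psi_k(A)<1$. By Lemma~\ref{lem:sar}, there is a polynomial $q$ of degree at most $k$ with $q(0)=0$ and $\|I-q(A)\|<1$. So $W(q(A))$ lies in the open right half-plane. Multiply $q$ by a positive number so that $\max_\Omega|q|=1$.

The Bernstein--Walsh inequality gives $\rho_j^{n_j}\|q\circ\phi_j\|_\infty\le e^{-C_0}$. By \eqref{eq:pseudo}, $\Re q\ge-2e^{-C_0}$ on each set $\phi_j(\rho_j\DD)$. By the minimum principle, the same holds on the open set $\Omega\cup\bigcup_j\phi_j(\rho_j\DD)$.

Let $\mathcal O$ be the component of this set that contains $\Omega$. The analytic functions $f$ on $\mathcal O$ with $f(0)=0$ and $\Re f\ge-1$ have a common bound $C'$ on $\Omega$, by the Borel--Carath\'eodory inequality applied along finitely many disks. Hence $1\le2C'e^{-C_0}$, which is false for large $C_0$.
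\end{proof}

\begin{theorem}\label{thm:norm}
Let $s_j=c$ for all $j$, with $ab\ge4$ and $bc\le1/4$. Put
\[
\vartheta=\min\Big\{1,\ \frac ac\,e^{-\pi/(2bc)}\Big\}.
\]
\begin{itemize}
\item[(i)] For each $\omega\in(0,1)$ there is a constant $C_\omega$, depending only on $\omega$, with the following property. For every $n\ge n_0(a,b,c,\omega)$, some $A\in\mathcal A_n(a,b,s)$ with real eigenvalues satisfies
\[
c\|A^{-1}\|\le1/\omega\qquad\text{and}\qquad\Psi_k(A)=1\quad\text{for all }k\le\vartheta n/C_\omega.
\]
\item[(ii)] There is an absolute constant $C$ such that, for all $n$ and all $\varepsilon\in(0,1)$,
\[
k_n(\varepsilon)\le C\Big(\vartheta n+\frac ac\log\frac a{c\varepsilon}\Big).
\]
This remains true if the eigenvalue condition is weakened to $|\lambda|\ge1/b$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $a'=a-c$, $\omega'=(1+\omega)/2$, and
\[
\Omega=[-a',a']\cup\{|z|\le\omega'c\},\qquad U=\{|x|<3,\ |y|<c,\ |z|>\omega c\}.
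\]
We cover $\partial\Omega$ with two kinds of functions.

\emph{The part near the origin.} Let $\phi:\DD\to U$ be the universal covering map with $\phi(0)=1$ and $\phi'(0)>0$. It is real by uniqueness. Let $d_U$ be the hyperbolic distance in $U$, normalized so that $\phi(\rho\DD)=\{z:d_U(1,z)<\artanh\rho\}$.

With $t=\pi(1-c)/(4c)$, the function $1+\frac{4c}\pi\artanh(w\tanh t)$ maps $\DD$ into $\{|z-1|<1-c,\ |y|<c\}\subset U$. It takes each value $x\in[2c,2-2c]$ at a point with $|w|\le\tanh(t-\pi/4)/\tanh t$. By the Schwarz--Pick lemma,
\[
d_U(1,x)\le\frac12\log\frac{\sinh(2t-\pi/4)}{\sinh(\pi/4)}\le t\le\frac\pi{4c}\qquad(2c\le x\le\tfrac32).
\]
The compact set $\{|z|=\omega'c\}\cup[\omega'c,2c]$ lies in the domain $U\cap\{|x|<3c\}$. Both are dilations by $c$ of sets that depend only on $\omega$. So the $d_U$-diameter of the compact set is less than a constant $D_\omega$.

Take $\rho=\tanh(\pi/(4c)+D_\omega)$. Then the two sets $\pm\phi(\rho\DD)$ cover $\partial\Omega\cap\{|x|\le3/2\}$, and
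\[
\log(1/\rho)\ge2e^{-2D_\omega}e^{-\pi/(2c)}.
\]
Since $|\nabla g|=|a'^2-z^2|^{-1/2}$, integration in the vertical direction gives $g\le c/\sqrt{a'^2-9}\le2c/a$ on $U$.

\emph{The rest of the interval.} Put $h=c/(4a)$ and
\[
\phi_j(w)=a'\cos(h(j+w)),\qquad\rho_j=\tfrac34,\qquad0\le j\le\lceil\pi/h\rceil.
\]
The sets $\phi_j(\rho_j\DD)$ cover $[-a',a']$. Moreover, $g\circ\phi_j\le h$ and $|\phi_j-\phi_j(0)|\le a'h\cosh h\le c/2$. Discard the indices with $|\phi_j(0)|<1$. Their ranges lie in $|z|<3/2$, where $\partial\Omega$ is already covered.

Apply Lemma~\ref{lem:stag} to $\phi$, $-\phi$ and the remaining $\phi_j$. We obtain a matrix with $\Psi_k=1$ whose order is at most
\[
2e^{2D_\omega}\,\frac ca\,e^{\pi/(2c)}k+\frac{(\pi+2h)k}{\log(4/3)}+C(a,c,\omega)\ \le\ \frac{C_\omega k}{2\vartheta}+C(a,c,\omega)
\]
for a suitable $C_\omega$. For $k=\lfloor\vartheta n/C_\omega\rfloor$ and large $n$, this is at most $n$, and we pad with an identity block. Each function used takes values in $\{\omega c\le|z|\le a,\ |y|\le c\}$, and its value at $0$ is real and of modulus at least $1$. Applying \eqref{eq:toep} to these functions and their reciprocals gives the required properties of $A$.

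(ii) Since $k_n(\varepsilon)\le n$, we may assume that $\vartheta<1$ and $c\le1/32$. The eigenvalues satisfy $|\lambda|\ge1$ and $|\Im\lambda|\le c$, so $|\Re\lambda|\ge1-c$.

For $|y|\ge c+c^2$, the bound $\|\Im A\|\le c$ gives $u(z)\le M_0:=\log c^{-2}$. For $|x|=1-2c$, Lemma~\ref{lem:res}(i) with $d=c$ gives $u(z)\le M_0+n$. Since $(1-18c)/(c+c^2)\ge1/c-19$, Lemma~\ref{lem:rect} yields
\begin{equation}\label{eq:ugap}
u(z)\le\log c^{-2}+Cne^{-\pi/(2c)}
\end{equation}
for $|x|\le16c$. Let $\Gamma$ be the boundary of the two rectangles $16c\le|x|\le a+c$, $|y|\le2c$. It encloses the spectrum and has length at most $4a$. On its horizontal and outer sides the resolvent has norm at most $1/c$. Hence \eqref{eq:ugap} holds on all of $\Gamma$.

Put $x_1=16c$, $x_2=2a$ and $\xi(z)=(x_1^2+x_2^2-2z^2)/(x_2^2-x_1^2)$. The Green's function of $[-x_2,-x_1]\cup[x_1,x_2]$ is $g=\frac12\log|\xi+\sqrt{\xi^2-1}|$. It satisfies
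\[
g(0)=\artanh\frac{x_1}{x_2}\ge\frac{8c}a,\qquad|\nabla g|^2=\frac{|z|^2}{|z^2-x_1^2|\,|z^2-x_2^2|}.
\]
In the rectangles we have $|z^2-x_2^2|\ge(5a/3)^2$ and $|z|^2/|z^2-x_1^2|\le1+8c/|y|$. Therefore
\[
g\le\frac3{5a}\int_0^{2c}\big(1+\sqrt{8c/y}\,\big)\,dy=\frac{6c}a\qquad\text{on }\Gamma.
\]
With the Chebyshev polynomial $T_l$, set $p=T_l(\xi(z))/T_l(\xi(0))\in\PP_{2l}$. Then $|p|\le2e^{2l(g-g(0))}\le2e^{-4lc/a}$ on $\Gamma$. Cauchy's formula gives
\[
\|p(A)\|\le\frac{2a}{c^2}\exp\Big(Cne^{-\pi/(2c)}-\frac{4lc}a\Big),
\]
which proves (ii).
\end{proof}

\begin{remark}
Lemma~\ref{lem:stag} also applies to the disk $\Omega=\{|z|\le\omega'c\}$ and the function $\phi$ alone. Thus, for every $c\le1/4$, GMRES can stagnate on $\phi(J_n)$ for a number of steps proportional to $n$. This matrix has the single eigenvalue $1$, a skew-symmetric part of norm at most $c$, and a condition number bounded independently of $n$.
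\end{remark}

\subsection{A Skew-Symmetric Part with Decaying Singular Values}

Define
\[
\tau(r,n)=\frac2\pi\sum_{r\le j\le n}\frac{s_j}j,\qquad R_n(x)=\min\{r\ge1:\ \tau(r,n)\le x\}\quad(x>0),
\]
where an empty sum is zero. The next lemma says that the resolvent is at most $e^{O(r)}$ at distances from the spectrum slightly greater than $\tau(r,n)$. Its proof applies the maximum principle on successively wider strips, an idea familiar from log-log theorems for subharmonic functions \cite{Dom}.

\begin{lemma}\label{lem:pseudo}
Let $s_j\to0$ and $0<\delta<\ell$. There are constants $r_*$ and $C$, depending only on $s,\ell,\delta$, with the following property. Suppose that $A\in\mathbb C^{n\times n}$ satisfies $\sigma_j(\Im A)\le s_j$, that $r\ge r_*$, and that $\tau(r,n)\le\ell-\delta$. Then $u(z_0)\le Cr$ at every point $z_0$ at distance at least $\ell$ from the spectrum.
\end{lemma}

\begin{proof}
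Fix a small $d>0$ and a large integer $Q\ge4$ such that
\begin{equation}\label{eq:dQ}
(1+2d)\,\frac{\log(6Q)}{\log Q}\,(\ell-\delta)\le\ell-4d.
\end{equation}
The numbers $h(j)=s_j+d\hat s_j$ decrease to zero, and $\hat s_j\ge s_1/\sqrt j$. By Lemma~\ref{lem:res}, there is a constant $C_0$ such that, at distance at least $d$ from the spectrum,
\begin{equation}\label{eq:two}
u(z)\le C_0n,\qquad\text{and}\qquad u(z)\le C_0j\quad\text{if }|y|\ge h(j).
\end{equation}
We may therefore assume that $r\le n$ and $|\Im z_0|\le h(r)$. After a real shift, $\Re z_0=0$. Take $r_*$ so large that $h(r)\le d$. Then \eqref{eq:two} holds on the rectangle $\mathcal R=\{|x|\le\ell-3d,\ |y|\le d\}$.

Put $r_i=Q^ir$, and define $l$ by $r_l\le n<r_{l+1}$. Set
\[
x_{l+1}=\ell-3d,\qquad x_i=x_{i+1}-\frac2\pi h(r_i)\log(6Q)\quad(0\le i\le l).
\]
We first check that $x_0\ge0$. From $\hat s_{Qj}^2\le\hat s_j^2/Q+s_j^2$ we get $\hat s_{r_{i+1}}\le\frac12\hat s_{r_i}+s_{r_i}$. This and the monotonicity of $s$ give
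\[
\sum_{i=0}^l\hat s_{r_i}\le2\hat s_r+2\sum_{i=0}^ls_{r_i},\qquad
\sum_{i=0}^ls_{r_i}\le s_r+\frac1{\log Q}\sum_{j=r}^n\frac{s_j}j.
\]
By \eqref{eq:dQ}, $x_0\ge d-C\hat s_r$, which is nonnegative if $r_*$ is large.

We now show by downward induction that $u\le2C_0r_i$ on $\mathcal R\cap\{|x|\le x_i\}$. For $i=l+1$ this follows from \eqref{eq:two}. Assume it for $i+1$. Where $|y|\ge h(r_i)$, the claim again follows from \eqref{eq:two}. Elsewhere, apply Lemma~\ref{lem:rect} with $X=x_{i+1}$, $h=h(r_i)$, $M_0=C_0r_i$ and $M_1=2C_0Qr_i$. For $|x|\le x_i$ it gives
\[
u\le C_0r_i+\frac{6C_0Qr_i}{6Q}=2C_0r_i.
\]
The case $i=0$ proves the lemma.
\end{proof}

The next construction shows that the factor $2/\pi$ and the order $r$ in Lemma~\ref{lem:pseudo} are both correct. Its building block is the classical extremal example for triangular truncation \cite[Chapter III]{GK}, \cite{Pok}. We couple about $r/4$ copies of it weakly, so that their resolvents multiply.

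\begin{lemma}\label{lem:chain}
Let $s_j\to0$ and $0<\delta<1$. Suppose that $r$ is sufficiently large in terms of $s$ and $\delta$, and that $\tau(r,n)>1+\delta$. Put $M=\lfloor r/4\rfloor$. Then there are a real matrix $A_1$ of order at most $n/2$, with the single eigenvalue $1$, and a real unit vector $\xx$ such that
\[
\|A_1\|\le3,\qquad\sigma_j(\Im A_1)\le s_j\ \text{ for all }j,\qquad\|A_1\xx\|\le2^{-M}.
\]
\end{lemma}

\begin{proof}
\emph{The building block.} Put $l=\lfloor n/(4M)\rfloor\ge1$ and $t_j=s_{4Mj}$. The number $t_1$ is small when $r$ is large. Define
\[
\theta_j=\frac{(2j-1)\pi}{2l},\qquad\kappa(d)=\frac1l\sum_{j=1}^lt_j\sin(\theta_jd),
\]
and consider the matrices $G=[\kappa(|q-p|)]_{p,q}$ and $Z=[\kappa(q-p)]_{p,q}$ of order $2l$.

The vectors $(e^{\pm i\theta_jp})_p/\sqrt{2l}$ form an orthonormal basis that diagonalizes the skew-symmetric matrix $Z$. Its singular values are $t_1,t_1,\dots,t_l,t_l$. For $0<x<\pi$ we have
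\[
\sum_{j\le j'}\sin((2j-1)x)=\frac{\sin^2(j'x)}{\sin x}\ge0.
\]
Summation by parts gives $\kappa(d)\ge0$ for $0\le d\le2l$. Hence $G+Z$ is strictly upper triangular with nonnegative entries.

Since $\kappa(2l-d)=\kappa(d)$, the matrix $G$ is a nonnegative symmetric circulant, and its norm is its row sum. Using $\cot x\ge1/x-2/\pi$ on $(0,\pi/2]$, we obtain
\[
\|G\|=\frac1l\sum_{j=1}^lt_j\cot\frac{\theta_j}2\ge\frac4\pi\sum_{j=1}^l\frac{t_j}{2j-1}-\frac2\pi t_1\ge\frac2\pi\sum_{j=1}^l\frac{t_j}j\ge\tau(r,n)>1+\delta.
\]
Here we used that $t_j/j\ge\sum s_i/i$, the sum being over $4Mj\le i<4M(j+1)$.

Put $\lambda=1+\delta/2$ and $V=\lambda(G+Z)/\|G\|$. Note that $\lambda/\|G\|\le1-\delta/4$. The symmetric part of $V$ has norm $\lambda$, and the skew-symmetric part has norm at most $t_1$. For $i=\lfloor1/(3t_1)\rfloor$, expanding the power gives
\[
\|V^i\|\ge2\lambda^i-(\lambda+t_1)^i\ge\lambda^i(2-e^{1/3})\ge\lambda^i/2.
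\]
Since $(I-V)^{-1}\ge V^i\ge0$ entrywise, the smallest singular value $\sigma$ of $I-V$ satisfies
\[
\sigma\le2\lambda^{-i}\le\delta t_1/8
\]
once $t_1$ is small. Choose real unit vectors $\uu,\vv$ with $(I-V)\vv=\sigma\uu$.

\emph{The coupling.} Let
\[
A_1=I_M\otimes(I-V)+2\sigma J_M\otimes\uu\vv^T.
\]
This matrix is unit upper triangular of order $2lM\le n/2$, and $\|A_1\|\le1+\lambda+t_1\le3$.

The $j$th singular value of the skew-symmetric part of the first term is at most $(1-\delta/4)t_{\lceil j/(2M)\rceil}$. The skew-symmetric part of the second term has norm at most $\delta t_1/4$ and rank at most $2M$. For $j\le4M$, the norm bound gives $\sigma_j(\Im A_1)\le t_1\le s_j$. For $j>4M$, the rank bound gives
\[
\sigma_j(\Im A_1)\le t_{\lceil(j-2M)/(2M)\rceil}\le s_{2j-4M}\le s_j.
\]
Finally, let $\yy=((-1/2)^{i-1})_{i=1}^M$. Then $A_1(\yy\otimes\vv)=\sigma\,((I+2J_M)\yy)\otimes\uu$ has norm $2^{1-M}\sigma\le2^{-M}$. Take $\xx=\yy\otimes\vv/\|\yy\|$.
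\end{proof}

\begin{theorem}\label{thm:decay}
Let $s_j\to0$, $ab\ge3$, and $\delta,\varepsilon\in(0,1)$. There is a constant $C=C(a,b,s,\delta,\varepsilon)$ such that, for all $n$,
\[
\frac1C\,R_n\Big(\frac{1+\delta}b\Big)\ \le\ k_n(\varepsilon)\ \le\ C\,R_n\Big(\frac{1-\delta}b\Big).
\]
The lower bound holds already for matrices with eigenvalues in $[1/b,2/b]$.
\end{theorem}

\begin{proof}
For the upper bound, let $\Omega=\{\delta/2\le|x|\le a+1,\ |y|\le a+1\}$. It contains the spectrum, and its boundary is at distance at least $\ell=1-\delta/2$ from the spectrum. Put $r=\max\{r_*,R_n(1-\delta)\}$. Lemma~\ref{lem:pseudo}, with $\delta/2$ in place of $\delta$, gives $u\le Cr$ on $\partial\Omega$. By Runge's theorem, there is a fixed polynomial $q$ with $q(0)=1$ and $|q|\le1/e$ on $\Omega$. Cauchy's formula gives $\|q(A)^j\|\le Ce^{Cr-j}$, and the upper bound follows.

For the lower bound, put $r=R_n(1+\delta)-1$. Since $k_n(\varepsilon)\ge1$, we may assume that $r$ is large. Take $M$, $A_1$ and $\xx$ from Lemma~\ref{lem:chain}, and put $k=\lfloor M/20\rfloor$. Define
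\[
A=A_1\oplus\diag(1+i/k)_{i=0}^k\oplus I\in\mathcal A_n(a,1,s),\qquad\rr=(\xx,\ 2^{-M/2}\mathbf 1,\ \mathbf 0),
\]
where $\mathbf 1$ is the vector of ones.

Suppose that $p=\sum p_jz^j\in\PP_k$ satisfies $\|p(A)\rr\|\le1$. Then $|p|\le2^{M/2}$ at the nodes $1+i/k$. Lagrange's formula gives
\[
\sum_j|p_j|3^j\le2^{M/2}\sum_{i=0}^k\frac{(5k)^k}{i!\,(k-i)!}\le2^{M/2}(10e)^k\le2^{3M/4}.
\]
Since $\|A_1^j\xx\|\le3^j2^{-M}$ for $j\ge1$, it follows that $\|p(A_1)\xx-\xx\|\le2^{-M/4}$. Thus
\[
\Psi_k(A)\ge\frac{1-2^{-M/4}}{\sqrt{1+(k+1)2^{-M}}}>\varepsilon
\]
for large $r$, and so $k_n(\varepsilon)\ge M/20$.
\end{proof}

For a compact set $\Lambda\subset\mathbb C$, let
\[
\rho(\Lambda)=\lim_{k\to\infty}\Big(\min_{p\in\PP_k}\max_\Lambda|p|\Big)^{1/k}.
\]
This is the convergence factor that an eigenvalue analysis predicts.

\begin{corollary}\label{cor:mac}
Let $ab\ge3$ and $0<\varepsilon<1$.
\begin{itemize}
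\item[(i)] The sequence $k_n(\varepsilon)$ is bounded if and only if $\sum s_j/j<\infty$.
\item[(ii)] If $s_j=c/\log(j+1)$, then $\log k_n(\varepsilon)/\log n\to e^{-\pi/(2bc)}$.
\item[(iii)] Let $\sum s_j/j<\infty$, let $\Lambda$ be compact, and let $\rho>\rho(\Lambda)$. There is a constant $C=C(s,\Lambda,\rho)$ such that $E_k(A)\le C\rho^k$ for all $k$ and all real matrices $A$, of any order, with spectrum in $\Lambda$ and $\sigma_j(\Im A)\le s_j$.
\end{itemize}
\end{corollary}

\begin{proof}
For every $x>0$, $R_n(x)$ is bounded in $n$ exactly when the series converges. This proves (i) when $s_j\to0$. Otherwise, apply the lower bound to $\min\{s_j,1/\log(j+1)\}$.

In case (ii), $\tau(\lceil n^t\rceil,n)\to\frac{2c}\pi\log(1/t)$ for $0<t<1$. Hence $\log R_n(x)/\log n\to e^{-\pi x/(2c)}$. Now let $\delta\to0$ in Theorem~\ref{thm:decay}.

For (iii), choose $j$ and $q\in\PP_j$ with $|q|<\rho^j$ on a neighborhood of $\Lambda$, and choose a contour around $\Lambda$ in that neighborhood. Since $\sup_n\tau(r,n)\to0$ as $r\to\infty$, Lemma~\ref{lem:pseudo} bounds the resolvent on the contour uniformly in $A$ and $n$. Apply Cauchy's formula to the powers of $q$.
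\end{proof}

\subsection{Scope and Limitations}

The positive statements in Corollary~\ref{cor:mac} are close to classical operator theory. They can also be derived from Macaev's theorem on triangular truncation together with \eqref{eq:carl}. The contribution of Theorem~\ref{thm:decay} is the two-sided count when the series diverges. Its two sides use different arguments of $R_n$, so in general they do not agree up to a constant factor. In Theorem~\ref{thm:norm} they do for large $n$, although we have not optimized the constants.

All lower bounds concern the worst initial residual in exact arithmetic. When $bc$ is small, the term $\vartheta n$ in Theorem~\ref{thm:norm}(ii) dominates only for $n$ beyond $e^{\pi/(2bc)}$. Below that size, eigenvalue bounds do guarantee convergence in $O\big(\frac ac\log\frac a{c\varepsilon}\big)$ steps.

\section{Preconditioned Saddle-Point Matrices Without an Inf-Sup Condition}\label{sec:sp}

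We now turn to \eqref{eq:K}. Write $F=H_1+N$, with $H_1$ symmetric positive definite and $N$ skew-symmetric, and let $B$ have full row rank. Let $H_2$ be symmetric positive definite, and put $H=\diag(H_1,H_2)$ and $S=BF^{-1}B^T$. The preconditioners of \cite{ChG} are
\[
M_U=\begin{bmatrix}F&B^T\\0&H_2\end{bmatrix},\qquad
M_L=\begin{bmatrix}F&0\\B&H_2\end{bmatrix},\qquad
M_D=\begin{bmatrix}F&0\\0&H_2\end{bmatrix}.
\]
We let $\mathcal M$ stand for $M_U^{-1}K$ or $M_D^{-1}K$ with GMRES in the $H$-norm, or for $KM_L^{-1}$ with GMRES in the $H^{-1}$-norm.

\begin{assumption}\label{as:sp}
For given constants $\eta>0$ and $0<\mu<C_1^2$,
\[
\|H_1^{-1/2}NH_1^{-1/2}\|\le\eta,\qquad\|H_2^{-1/2}BH_1^{-1/2}\|\le C_1,
\]
and every eigenvalue of $H_2^{-1}S$ has modulus at least $\mu$.
\end{assumption}

The two norm bounds are those of \cite{ChG}. The eigenvalue bound replaces the inf-sup condition, which implies such a bound by \cite[Lemma 3.6]{ChG}. In this section constants depend only on $\eta,\mu,C_1$, and we put
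\[
\theta=\arctan\eta,\qquad\alpha=\frac{2\theta}\pi,\qquad\gamma=\frac\pi{2(\pi-\theta)},\qquad\beta=\alpha\gamma=\frac\theta{\pi-\theta}.
\]

A congruence of $K$ and the preconditioners by $H^{-1/2}$ lets us assume that $H=I$. It replaces $S$ by $H_2^{-1/2}SH_2^{-1/2}$. Then $\|F^{-1}\|\le1$ and $\|B\|\le C_1$. With $\xx=F^{-1}B^T\yy$ we have $\yy^*S\yy=\xx^*F^T\xx$, so
\begin{equation}\label{eq:sector}
W(S)\subseteq\{|\arg z|\le\theta,\ |z|\le C_1^2\}.
\end{equation}

\subsection{Reduction to the Schur Complement}

Reductions of the following kind are known; see \cite{SSR}.

\begin{lemma}\label{lem:red}
For each of the three preconditioners and all $k$,
\[
\Psi_k(S)\le C\,\Psi_k(\mathcal M),\qquad E_{2k+1}(\mathcal M)\le C\,E_k(S).
\]
\end{lemma}

\begin{proof}
Put $X=F^{-1}B^T$, $Z=\left[\begin{smallmatrix}I&X\\0&I\end{smallmatrix}\right]$ and $Y=\left[\begin{smallmatrix}I&0\\BF^{-1}&I\end{smallmatrix}\right]$. Then
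\[
M_U^{-1}K=Z^{-1}\begin{bmatrix}I&0\\B&-S\end{bmatrix}Z,\qquad
KM_L^{-1}=Y\begin{bmatrix}I&B^T\\0&-S\end{bmatrix}Y^{-1}.
\]
The matrices $Y$ and $Z$ have condition numbers at most $(1+C_1)^2$, so it suffices to treat the middle factor $T$. The second block of $p(T)(\mathbf 0,\yy)$ is $p(-S)\yy$, which gives the first inequality. For $q\in\PP_k$, the nonzero blocks of $(I-T)q(-T)$ are $(I+S)q(S)$ and one of $-q(S)B$ and $-B^Tq(S)$. This gives the second.

For $\mathcal M=M_D^{-1}K=\left[\begin{smallmatrix}I&X\\B&0\end{smallmatrix}\right]$ we have $\mathcal M^2-\mathcal M=\diag(XB,S)$. Write $p\in\PP_k$ as $p_0(z^2-z)+zp_1(z^2-z)$. Then $p_0\in\PP_k$, and the second block of $p(\mathcal M)(\mathbf 0,\yy)$ is $p_0(S)\yy$. Also,
\[
q(\mathcal M^2-\mathcal M)(I-\mathcal M)=\begin{bmatrix}0&-Xq(S)\\-q(S)B&q(S)\end{bmatrix}.\qedhere
\]
\end{proof}

\subsection{Matching Bounds}

We use two published results.
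\begin{itemize}
\item If $f$ is analytic near $W(S)$, then $\|f(S)\|\le(1+\sqrt2)\max_{W(S)}|f|$ \cite{CP}. The constant is now known to be $2$ \cite{Jin,LS}, but we do not need this.
\item If $\Sigma$ is compact and convex with Green's function $g$, then its Faber polynomial $\Phi_d$ of degree $d\ge1$ satisfies $|\Phi_d|\le2$ on $\Sigma$ and $|\Phi_d|\ge e^{dg}-1$ off $\Sigma$ \cite{KP}.
\end{itemize}
The use of a Blaschke product to exploit the dimension follows the interpolation approach to resolvent bounds; see \cite{Sz}.

\begin{lemma}[Upper bound for $S$]\label{lem:up}
Under Assumption~\ref{as:sp}, for each integer $1\le j\le m$ there is a $k\le Cm^\beta j^{1-\beta}$ with $E_k(S)\le3e^{-j}$.
\end{lemma}

\begin{proof}
\emph{A polynomial with a peak at the origin.} Put $R_0=C_1^2+1$, and let $g$ be the Green's function of the closed circular sector $\Sigma=\{|\arg z|\le\theta,\ |z|\le R_0\}$. Consider the region $|z|<2R_0$, $|\arg(-z)|<\pi-\theta$. The harmonic function $\Re((-z)^\gamma)$ vanishes on its straight sides, and $g\ge\log2$ on its arc. By the maximum principle, $g(-t)\ge t^\gamma/C$ for $0<t\le1$.

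Hence $|\Phi_d(-t)|\ge6$ for some $d\le Ct^{-\gamma}$. The polynomial
\[
P(z)=\frac t{z+t}\cdot\frac{\Phi_d(z)-\Phi_d(-t)}{\Phi_d(0)-\Phi_d(-t)}
\]
belongs to $\PP_d$ and satisfies $|P(z)|\le2t/|z|$ on $\Sigma$. Put $R=j/(2m)$ and $t=\min\{1,\mu\}R^\alpha/(48e)$. Then $P^j$ has degree at most $Cj(m/j)^\beta$.

It remains to bound $\|P(S)^j\|$. Since $P$ does not depend on $S$, we may replace $S$ by $S+t'I$ and let $t'\downarrow0$. By \eqref{eq:sector}, we may thus assume that $W(S)$ lies in the interior of $\Sigma$.

\emph{Removing the peak.} The map $\xi=(z/\mu)^{1/\alpha}$ takes the open sector to the right half-plane. It takes the eigenvalues of $S$ to points $\xi_1,\dots,\xi_m$ with $|\xi_i|\ge1$. The Blaschke product
\[
\mathcal B=\prod_{i=1}^m\frac{1-\xi/\xi_i}{1+\xi/\bar\xi_i}
\]
satisfies $|\mathcal B|\le1$ for $\Re\xi\ge0$. As a function of $z$, it vanishes at $S$ by the Cayley--Hamilton theorem. For $|\xi|\le R\le1/2$,
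\[
|1/\mathcal B|\le\Big(\frac{1+R}{1-R}\Big)^m\le3^{2Rm}=3^j.
\]
Let $\zeta=\xi/(\xi+R)$. Since $|\zeta|\le1/2$ implies $|\xi|\le R$, Cauchy's estimates give $1/\mathcal B=\sum_ic_i\zeta^i$ with $|c_i|\le3^j2^i$. Define
\[
\chi=1-\mathcal B\sum_{i<j}c_i\zeta^i.
\]
As a function of $z$, $\chi$ is analytic in the open sector and $\chi(S)=I$. In that sector,
\[
|\zeta|\le\min\{1,|\xi|/R\}\le(|\xi|/R)^\alpha=|z|/(\mu R^\alpha).
\]
If $|\zeta|\ge1/4$, then $|\chi|\le6^j\le(24|\zeta|)^j$. If $|\zeta|\le1/4$, then $|\chi|\le\sum_{i\ge j}|c_i\zeta^i|\le(12|\zeta|)^j$. Therefore, on $W(S)$,
\[
|\chi P^j|\le\Big(\frac{48t}{\mu R^\alpha}\Big)^j\le e^{-j}.
\]
It follows that $\|P(S)^j\|=\|(\chi P^j)(S)\|\le3e^{-j}$.
\end{proof}

\begin{lemma}[Lower bound for $S$]\label{lem:low}
Let $n=m$, $B=H_2=I$ and $F=\psi(J_m)$, where
\begin{equation}\label{eq:psi}
\psi(w)=C_1^{-2}+(\mu^{-1}-C_1^{-2})\Big(\frac{1+w}{1-w}\Big)^\alpha.
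\end{equation}
Then Assumption~\ref{as:sp} holds, and $\mu$ is the only eigenvalue of $S$. If $\varepsilon\le1/4$ and $L=\log(1/\varepsilon)\le m$, then
\[
\Psi_k(S)\ge\sqrt\varepsilon-2\varepsilon\qquad\text{for all }k\le m^\beta L^{1-\beta}/C.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:toep}, $W(F)$ lies in the closed sector with vertex $C_1^{-2}$ and half-angle $\theta$. Hence $H_1\succeq C_1^{-2}I$ and $|\xx^*N\xx|\le\eta\,\xx^*H_1\xx$ for all complex $\xx$. These are the two norm bounds. Since $H_2=I$, the normalization $H=I$ leaves $S$ unchanged. We have $S=\phi(J_m)$ with $\phi=1/\psi$ and $\phi(0)=\mu$.

The function $\phi$ is H\"older continuous with exponent $\alpha$ on $\overline\DD$. It maps $\overline\DD$ onto a closed convex lens $\mathcal L$, conformally in the interior. The lens has vertices $0$ and $C_1^2$ and interior angles $2\theta$. Its Green's function is
\[
g(z)=\log\Big|\frac{1+\zeta^\gamma}{1-\zeta^\gamma}\Big|,\qquad\zeta=\frac z{z-C_1^2},\qquad z\notin\mathcal L.
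\]
Thus $g(z)\le C\operatorname{dist}(z,\mathcal L)^\gamma$.

Put $\rho=e^{-L/m}\ge1/e$ and $\mathcal L_\rho=\phi(\rho\overline\DD)$. A conformal map of $\DD$ onto a convex domain maps smaller concentric disks onto convex sets (Study's theorem), so $\mathcal L_\rho$ is convex. It contains a fixed disk about $\mu$, and every point of $\mathcal L$ is within $C(L/m)^\alpha$ of it. Hence $\mathcal L\subseteq D(\mathcal L_\rho)$, where
\[
D(z)=\mu+(1+t)(z-\mu),\qquad t=C(L/m)^\alpha.
\]

Let $p\in\PP_k$ and $p_{\max}=\max_{\mathcal L}|p|$. Since $0\in\mathcal L$, we have $p_{\max}\ge1$. Apply the Bernstein--Walsh inequality for $\mathcal L$ to $p\circ D^{-1}$ at the points of $D(\mathcal L)$, where $g\le Ct^\gamma$. Then apply \eqref{eq:pseudo} to $p\circ\phi$, noting that $\rho^m=\varepsilon$. We obtain
\[
p_{\max}\,e^{-Ck(L/m)^\beta}\le\max_{\mathcal L_\rho}|p|\le\|p(S)\|+2\varepsilon\,p_{\max}.
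\]
If $Ck(L/m)^\beta\le L/2$, this gives $\|p(S)\|\ge\sqrt\varepsilon-2\varepsilon$. Lemma~\ref{lem:sar} completes the proof.
\end{proof}

\begin{theorem}\label{thm:saddle}
Let $\eta>0$, $0<\mu<C_1^2$ and $\beta=\arctan\eta/(\pi-\arctan\eta)$. Fix one of the three preconditioners. Let $k^*_m(\varepsilon)$ be the largest GMRES iteration count, in the norm specified above, over all systems with $m$ constraints that satisfy Assumption~\ref{as:sp}. There are constants $C,\varepsilon_0>0$, depending only on $\eta,\mu,C_1$, such that
\[
\frac1C\,m^\beta\Big(\log\frac1\varepsilon\Big)^{1-\beta}\ \le\ k^*_m(\varepsilon)\ \le\ C\,m^\beta\Big(\log\frac1\varepsilon\Big)^{1-\beta}
\]
for all $0<\varepsilon\le\varepsilon_0$ and $m\ge\log(1/\varepsilon)$.
\end{theorem}

\begin{proof}
For the lower bound, combine Lemmas~\ref{lem:red} and \ref{lem:low}, choosing $\varepsilon_0\le1/4$ so that $\sqrt\varepsilon-2\varepsilon>C\varepsilon$ for $\varepsilon\le\varepsilon_0$. For the upper bound, combine Lemmas~\ref{lem:red} and \ref{lem:up} with $j=\lceil\log(C/\varepsilon)\rceil$. If this $j$ exceeds $m$, then $m\le C\log(1/\varepsilon)$, and we use $E_m(S)=0$ instead.
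\end{proof}

\begin{remark}
Take $\mu=1$ in \eqref{eq:psi}. The eigenvalues of $M_U^{-1}K$ and $KM_L^{-1}$ are then $\pm1$, and those of $M_D^{-1}K$ are $(1\pm\sqrt5)/2$. These are the eigenvalues obtained with the exact Schur complement in place of $H_2$, for which GMRES terminates within three steps \cite{MGW}. Here the count grows like $m^\beta$, however small $\eta>0$ is. To obtain examples with $n>m$, append an identity block to $F$ and zero columns to $B$.
\end{remark}

\section{Application to the Navier--Stokes Equations}\label{sec:ns}

The examples above are algebraic. We now show that the linearized flow problem in \cite{ChG} lies on the convergent side of Corollary~\ref{cor:mac}.

\begin{corollary}\label{cor:sp}
Suppose that $\|H_2^{-1/2}BH_1^{-1/2}\|\le C_1$ and $\sigma_j(H_1^{-1/2}NH_1^{-1/2})\le s_j$, where $s$ is nonincreasing and $\sum s_j/j<\infty$. Let the eigenvalues of $\mathcal M$ lie in a compact set $\Lambda$, and let $\rho>\rho(\Lambda)$. Then the relative GMRES residual after $k$ steps, in the norm specified in Section~\ref{sec:sp}, is at most $C\rho^k$ with $C=C(s,C_1,\Lambda,\rho)$.
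\end{corollary}

\begin{proof}
Let $H=I$, and let $\mathcal M_0$ be the matrix obtained from $\mathcal M$ by setting $N=0$. It equals $\left[\begin{smallmatrix}I-B^TB&B^T\\B&0\end{smallmatrix}\right]$ in the triangular cases and $\left[\begin{smallmatrix}I&B^T\\B&0\end{smallmatrix}\right]$ in the diagonal case, so it is symmetric. In each case $\mathcal M-\mathcal M_0=Y_1(F^{-1}-I)Y_2$ with $\|Y_1\|\|Y_2\|\le C_1(1+C_1)$. Since $F^{-1}-I=-F^{-1}N$, Weyl's inequality gives
\[
\sigma_j(\Im\mathcal M)\le C_1(1+C_1)s_{\lceil j/2\rceil}.
\]
Now apply Corollary~\ref{cor:mac}(iii).
\end{proof}

Consider a conforming discretization of the Oseen equations on a bounded domain in $\mathbb R^d$, with Dirichlet conditions, viscosity $\nu$, and a bounded divergence-free wind $\ww$. Then $H_1$ represents $\nu\int\nabla\uu:\nabla\vv$, and $N$ represents $\int(\ww\cdot\nabla\uu)\cdot\vv$. Let $H_2$ be the pressure mass matrix divided by $\nu$, so that $C_1$ does not depend on the mesh.

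The convective form is bounded by $\|\ww\|_\infty\|\nabla\uu\|_{L^2}\|\vv\|_{L^2}$. Let $\lambda_j$ be the $j$th Dirichlet eigenvalue of the vector Laplacian. Restricting $\vv$ to be orthogonal to the first $j-1$ eigenfunctions, and using Weyl's law, we obtain
\[
\sigma_j(H_1^{-1/2}NH_1^{-1/2})\le\frac{\|\ww\|_\infty}{\nu\sqrt{\lambda_j}}\le\frac{C\|\ww\|_\infty}\nu\,j^{-1/d}
\]
on every mesh. So Corollary~\ref{cor:sp} applies for every $\nu>0$.

Consequently, any mesh-independent eigenvalue inclusion with $\rho(\Lambda)<1$ gives a mesh-independent GMRES bound, with no information on the eigenvectors. Inclusions for preconditioners of this type were derived by Elman and Silvester \cite{ES}. For inf-sup stable elements, mesh independence itself also follows from the reduction to the Schur complement. The corollary adds that any factor above the one predicted by the eigenvalue inclusion is valid uniformly in the mesh. Its constant depends on $\nu$.

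\section{Concluding Remarks}\label{sec:conc}

A small skew-symmetric part does not allow the inverse bound or the inf-sup condition in \cite{ChG} to be replaced by eigenvalue bounds. The worst-case count becomes a fraction of the dimension in the first case and a power of it in the second. Theorems~\ref{thm:norm} and \ref{thm:saddle} identify that fraction, up to absolute constants, and that power. What makes eigenvalue bounds sufficient is the decay of the singular values of the skew-symmetric part, and Macaev's condition is the exact requirement.

Two questions remain open. One is the exact asymptotic value of $k_n(\varepsilon)/n$ in Theorem~\ref{thm:norm}. The other is the dependence on the viscosity of the constant in Corollary~\ref{cor:sp} for actual flow problems.

\end{document}
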